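\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cav}{cav}

\begin{document}
\title{A Wald--Wolfowitz Theorem for Arbitrary Target Experiments and the Exact Exchange Rate Between Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wald--Wolfowitz theorem says that one stopping rule reaches a prescribed point of the receiver operating characteristic (ROC) with the least expected sample size under both hypotheses. We prove that the same is true for an entire ROC. Given i.i.d.\ samples and any target experiment on two hypotheses, a single stopping rule minimizes both expected sample sizes among all rules whose data are at least as informative as the target. The result is exact and needs no moment conditions, and the rule is obtained from the fixed point of an explicit contraction. In particular, every likelihood ratio test with $m$ continuation intervals is optimal under both hypotheses for its $2m$ error probabilities. The proof rests on showing that online sensor selection under usage constraints is equivalent to a static covering problem for concave functions. We then determine how many samples of one sensor replace one sample of another, and when a sensor can be discarded at every budget. Finally, for a sensor whose log-likelihood ratio is non-arithmetic with finite variance, we show that reproducing $n$ samples of another sensor exactly takes $n$ times the ratio of their Kullback--Leibler divergences plus $o(1)$ samples on average, under each hypothesis.
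\end{abstract}

\begin{IEEEkeywords}
Sequential hypothesis test, Wald--Wolfowitz theorem, comparison of experiments, online sensor selection, sensor usages.
\end{IEEEkeywords}

\section{Introduction}

The sequential probability ratio test (SPRT) has an unusually strong optimality property. Among all tests with no larger error probabilities, it has the least expected sample size under both hypotheses at once \cite{WW48}. In a sensor network the fusion center must also choose where each sample comes from, and good sensors may be rationed. Li, Li, Wang and Liu \cite{LLWL16} formulated this problem with a bound on the expected usage of each sensor. They attached a price to every rationed sensor and showed that, given prices for which the constraints are met, an SPRT with likelihood-dependent sensor selection is optimal. In their experiments the usage of a sensor falls to zero as its price rises, and the preference for one sensor over another is explained informally by Kullback--Leibler divergences (KLDs).

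Behind these observations lies a basic question: how many samples of one sensor does it take to replace one sample of another? The substitute has to work whatever the fusion center does next. It must therefore match the whole ROC of the replaced sample, whereas the Wald--Wolfowitz theorem concerns a single point of an ROC. The same problem arises when one data stream must support several tests with different error requirements. It is not evident that the question has a single answer, since the best stopping rule under one hypothesis might differ from the best rule under the other.

The classical proofs of the Wald--Wolfowitz theorem construct losses for which a given SPRT is a Bayes rule \cite{WW48,ABG49,Matthes63,BW63}. A geometric argument for symmetric Bernoulli hypotheses is given in \cite{PVV25}, and an extension to groups of random size in \cite{NP21}. Lagrangian methods describe optimal tests with and without controls \cite{Novikov08,FZ15,LLWL16}. These works treat one pair of error probabilities. Much of the remaining theory of sensor selection is asymptotic \cite{Chernoff59,SPB09,NJ13}.

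Reproducing a whole experiment is the subject of Blackwell's comparison theory \cite{Blackwell53,Torgersen91}, which has sequential \cite{Greenshtein96} and large-sample \cite{MPST21} versions. Two works are closest to ours. Morris and Strack \cite{MS19} solved the problem for Brownian observations, where there is no overshoot and every target law of the posterior can be hit exactly; see also \cite{BZ25} on the cost of sequentially acquired information. For general i.i.d.\ samples and finitely many hypotheses, Li and Liu \cite{LL26} showed that one source reproduces another at rates given by ratios of KLDs, with a square-root remainder. They deduced a ranking of experiments for large budgets. To our knowledge, no exactly optimal rule was known for general sensors and targets.

Our contributions are the following.
\begin{itemize}
\item We extend the Wald--Wolfowitz theorem to every target experiment (Theorem~\ref{thm:WW}, the main result). The optimal rule does not depend on the prior, and it also minimizes every concave running cost. For finitely many error constraints it is an SPRT with several continuation intervals, and every such test is optimal (Theorem~\ref{thm:intervals}).
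\item For any number of sensors, we characterize the attainable usages by one inequality between concave functions (Theorem~\ref{thm:cover}). This yields an optimal procedure for the infinite-horizon problem of \cite{LLWL16}, with an arbitrary target and no assumption on multipliers.
\item We obtain the exact exchange rate between two sensors and the ranking of sensors that is valid at all budgets (Theorem~\ref{thm:exchange}). For two hypotheses and a non-arithmetic source, the remainder in reproducing $n$ samples is $o(1)$, compared with the $O(\sqrt n)$ of the general theorem in \cite{LL26} (Theorem~\ref{thm:KL}).
\end{itemize}

Several of our tools are borrowed. We measure information by the reduction in Bayes risk \cite{DeGroot62}. Describing stopped laws by potentials comes from Skorokhod embedding, and our recursion resembles the filling scheme used there \cite{Rost71,CW76}. Recovering a stationary policy from an occupation measure is standard for constrained Markov decision processes \cite{Altman99}. The new step is to take the concave potential of the \emph{occupation measure} as the unknown. For one sensor, the feasible potentials have a pointwise least element, and the two expected sample sizes can be read off at its two ends.

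Section~II states the problem and Section~III solves it. Section~IV treats exchange rates. Section~V gives three examples, and Section~VI concludes.

\section{Problem Formulation}

There are two hypotheses $\MH_0,\MH_1$ and $K$ sensors. Under $\MH_i$, sensor $\ell$ produces i.i.d.\ samples with density $f_i^\ell$, independently of the other sensors. The two laws of each sensor are distinct and mutually absolutely continuous. All sample spaces are standard Borel. Let $\Lambda_\ell$ be the likelihood ratio $f_1^\ell/f_0^\ell$ of one sample, and put
\[
\rho_\ell\triangleq\int\sqrt{f_0^\ell f_1^\ell}<1,\qquad \rho\triangleq\max_\ell\rho_\ell .
\]

Let $X_t$ be the sample received at time $t$. Let $\MF_t$ be generated by $X_1,\ldots,X_t$ and by auxiliary randomness whose law does not depend on the hypothesis. A \emph{procedure} $S$ consists of $\MF_t$-measurable selections $\delta_{t+1}\in\{1,\ldots,K\}$, defined for all $t\ge0$, and a stopping time $\T\in\{0,1,\ldots,\infty\}$. The likelihood ratio and the usages are
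\[
Z_t\triangleq\prod_{s=1}^t\Lambda_{\delta_s}(X_s),\quad Z_0=1,\qquad N_\ell\triangleq\sum_{t=1}^{\T}\one_{\{\delta_t=\ell\}} .
\]
A procedure is \emph{stationary} if, at $Z_t=z$, it uses sensor $\ell$ with a probability $p_\ell(z)$ and stops with probability $1-\sum_\ell p_\ell(z)$, using fresh randomness each time.

An \emph{experiment} $Q=(Q_0,Q_1)$ is any pair of probability laws on a common space, with densities $q_0,q_1$. Its \emph{risk function} is
\begin{equation}\label{eq:risk}
R_Q(k)\triangleq\min_d\big\{kQ_0(d=1)+Q_1(d=0)\big\}=\int\min(kq_0,q_1),\qquad k>0,
\end{equation}
where $d$ ranges over randomized tests. It is concave, and $0\le R_Q\le\phi$ with $\phi(k)\triangleq\min(k,1)$. We write $I_Q\triangleq\phi-R_Q$. Conversely, every concave $R$ with $0\le R\le\phi$ is a risk function: take $Q_0=-R''$ and $Q_1(dz)=zQ_0(dz)$ on $(0,\infty)$, and put the missing masses at $0$ and $\infty$ respectively.

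Let $R_S$ be the risk function of the data that $S$ collects up to time $\T$.

\begin{definition}
A procedure $S$ \emph{meets} the target $Q$ if $R_S\le R_Q$.
\end{definition}

By Blackwell's theorem for two hypotheses \cite{Blackwell53,Torgersen91}, each of the following is equivalent to this definition.
\begin{enumerate}
\item For every test in $Q$, some test based on the data of $S$ has no larger error probabilities.
\item Some Markov kernel turns the data of $S$ into a variable whose law is $Q_i$ under $\MH_i$, for $i=0,1$.
\end{enumerate}
An important case is that of $m$ error constraints $(\alpha_j,\beta_j)$, which corresponds to
\begin{equation}\label{eq:polygon}
R_Q(k)=\min\big\{k,\;1,\;\alpha_1k+\beta_1,\;\ldots,\;\alpha_mk+\beta_m\big\}.
\end{equation}
A procedure meets this target if and only if its data support, for each $j$, a test $d_j$ with $\Prob_0(d_j=1)\le\alpha_j$ and $\Prob_1(d_j=0)\le\beta_j$. This follows from \eqref{eq:risk} by separation, since the attainable error pairs form a compact convex set.

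Fix priors $\pi_0,\pi_1>0$, write $\E=\pi_0\E_0+\pi_1\E_1$, and let $\Omega$ be the set of rationed sensors. We study
\begin{equation}\label{P}\tag{P}
\min_S\ \E\T\qquad\text{subject to}\qquad S\text{ meets }Q,\qquad \E N_\ell\le T^\ell\quad(\ell\in\Omega).
\end{equation}
The infinite-horizon problem of \cite{LLWL16} is the case $m=1$ of \eqref{eq:polygon}, except that we allow randomization.

\section{Optimal Sequential Procedure for a Target Experiment}

We first encode a procedure by one concave function per sensor. We then solve \eqref{P} in terms of these functions, and show that with one sensor there is a least solution.

\subsection{Usage Profiles}

Let $\MW$ be the set of nonnegative concave functions $W$ on $(0,\infty)$ with
\[
\|W\|\triangleq\sup_{k>0}|W(k)|/\sqrt k<\infty .
\]
Such a function vanishes at $0$ and has slope zero at infinity. Hence $W(k)=\int\min(k,z)\,g(dz)$, where $g=-W''$ is a positive measure on $(0,\infty)$. Define
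\begin{equation}\label{eq:ends}
n_0(W)\triangleq\sup_k\frac{W(k)}{k}=\int g(dz),\qquad n_1(W)\triangleq\sup_kW(k)=\int z\,g(dz).
\end{equation}
Both quantities are nondecreasing in $W$. For each sensor define the operator
\[
(\MA_\ell W)(k)\triangleq\E_1\,W(k/\Lambda_\ell).
\]
It preserves order and concavity, and it multiplies the function $\sqrt k$ by $\rho_\ell$. It therefore maps $\MW$ into itself. A change of measure gives
\begin{equation}\label{eq:step}
\MA_\ell\big[\min(\cdot,z)\big](k)=\E_0\min(k,z\Lambda_\ell).
\end{equation}

The \emph{profile} of sensor $\ell$ in a procedure is
\[
W_\ell(k)\triangleq\int\min(k,z)\,g_\ell(dz),\qquad g_\ell(B)\triangleq\sum_{t\ge0}\Prob_0(\T>t,\ \delta_{t+1}=\ell,\ Z_t\in B).
\]
Thus $g_\ell$ records the likelihood ratios at which sensor $\ell$ is called.

\begin{lemma}\label{lem:balance}
For every procedure, $W_\ell\in\MW$ and $\E_iN_\ell=n_i(W_\ell)$ for $i=0,1$. Moreover,
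\begin{equation}\label{eq:balance}
R_S(k)=\E_0\big[\min(k,Z_\T);\,\T<\infty\big]=\phi(k)-\sum_\ell(W_\ell-\MA_\ell W_\ell)(k).
\end{equation}
\end{lemma}

\begin{proof}
We have $\min(k,z)\le\sqrt{kz}$ and $\E_0\sqrt{Z_t}\le\rho^t$. Hence $\|W_\ell\|\le1/(1-\rho)$, and $Z_t\to0$ almost surely under $\Prob_0$. The event $\{\T>t,\delta_{t+1}=\ell\}$ lies in $\MF_t$, on which $d\Prob_1=Z_t\,d\Prob_0$. So \eqref{eq:ends} gives the usages.

Tests based on the data up to $\T\wedge n$ approximate any test based on the data up to $\T$. Therefore $R_S(k)=\lim_n\E_0\min(k,Z_{\T\wedge n})$, which is the first expression in \eqref{eq:balance}. Also,
\[
\phi(k)-\E_0\min(k,Z_{\T\wedge n})=\sum_{t<n}\E_0\big[\min(k,Z_t)-\min(k,Z_{t+1});\,\T>t\big].
\]
Condition the $t$th term on $\MF_t$, apply \eqref{eq:step}, and let $n\to\infty$ to obtain the second expression.
\end{proof}

The next lemma is a converse.

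\begin{lemma}\label{lem:realize}
Let $W_1,\ldots,W_K\in\MW$, and suppose that $R\triangleq\phi-\sum_\ell(W_\ell-\MA_\ell W_\ell)$ is concave. Put
\begin{equation}\label{eq:rule}
g_\ell=-W_\ell'',\qquad \lambda=-R''+\sum_\ell g_\ell,\qquad p_\ell=\frac{dg_\ell}{d\lambda}.
\end{equation}
Then the stationary procedure with probabilities $p_\ell$ has profiles $W_\ell$ and risk function $R$.
\end{lemma}

\begin{proof}
Since $-R''\ge0$, we may take $\sum_\ell p_\ell\le1$ everywhere. Let $M_\ell(z,\cdot)$ be the law of $z\Lambda_\ell$ under $\MH_0$, and let $M(z,\cdot)=\sum_\ell p_\ell(z)M_\ell(z,\cdot)$. Write $\Delta_1=-\phi''$ for the unit mass at $1$. By \eqref{eq:step}, $-(\MA_\ell W_\ell)''=g_\ell M_\ell$. Differentiating the definition of $R$ twice gives
\[
\lambda=\Delta_1+\sum_\ell g_\ell M_\ell=\Delta_1+\lambda M,\qquad\text{and so}\qquad\lambda=\sum_{t<n}\Delta_1M^t+\lambda M^n .
\]
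Now $\int\min(1,z)\,\lambda(dz)=1+\sum_\ell(\MA_\ell W_\ell)(1)<\infty$, and
\[
\int\min(1,y)\,M^n(z,dy)\le\min\{1,\;z,\;\rho^n\sqrt z\}.
\]
By dominated convergence, $\int\min(1,y)\,(\lambda M^n)(dy)\to0$. Hence $\lambda=\sum_{t\ge0}\Delta_1M^t$. For the stationary procedure, $\Delta_1M^t(B)=\Prob_0(\T\ge t,Z_t\in B)$. Its calls to sensor $\ell$ therefore have measure $p_\ell\lambda=g_\ell$. Lemma~\ref{lem:balance} identifies its risk function.
\end{proof}

\subsection{Solution to the Usage-Constrained Problem}

\begin{definition}
A tuple $(W_1,\ldots,W_K)\in\MW^K$ is a \emph{cover} of $Q$ if
\begin{equation}\label{eq:cover}
\sum_\ell(W_\ell-\MA_\ell W_\ell)\ge I_Q .
\end{equation}
A cover is \emph{tight} if every $W_\ell$ is affine on each open interval where \eqref{eq:cover} is strict.
\end{definition}

By \eqref{eq:balance}, a procedure meets $Q$ if and only if its profiles form a cover. We call the procedure tight if this cover is tight. This means that, almost surely, it takes a further sample only when $R_S(Z_t)=R_Q(Z_t)$.

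A general cover need not come from a procedure, because the function $R$ of Lemma~\ref{lem:realize} may fail to be concave. Tightness removes this obstacle.

\begin{lemma}\label{lem:tight}
Every tight cover of $Q$ is the tuple of profiles of a stationary procedure that meets $Q$.
\end{lemma}

\begin{proof}
Define $R$ as in Lemma~\ref{lem:realize}. It is continuous and $R\le R_Q$, so it suffices to prove that $R$ is concave. On the open set $O=\{R<R_Q\}$ each $W_\ell$ is locally affine. Thus $R=\phi+\sum_\ell\MA_\ell W_\ell-\sum_\ell W_\ell$ is locally concave on $O$.

Suppose that $R$ is not concave. Then there are $a<b$ and an affine function $h$, equal to $R$ at $a$ and $b$, such that $R-h$ has a negative minimum on $[a,b]$. Let $k\in(a,b)$ be the largest minimizer. If $k\in O$, then $R-h$ is concave near its minimum at $k$. It is then constant near $k$, contrary to the choice of $k$. If $k\notin O$, then on $[a,b]$
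\[
R_Q-h\ \ge\ R-h\ \ge\ (R-h)(k)=(R_Q-h)(k).
\]
The concave function $R_Q-h$ thus has an interior minimum, so it is a negative constant on $[a,b]$. This contradicts $R_Q(a)\ge R(a)=h(a)$.
\end{proof}

For a continuous function $F$ with $\|F\|<\infty$, let $\cav F$ be its least concave majorant. We use two elementary facts. First, $\cav F\in\MW$. Indeed $\cav F\le\|F\|\sqrt k$, and a concave function on $(0,\infty)$ that lies above a multiple of $-\sqrt k$ is nonnegative. Second, $\cav F$ is affine on every interval where $\cav F>F$. Otherwise a short chord would give a smaller concave majorant.

\begin{theorem}\label{thm:cover}
Let $Q$ be any target.
\begin{enumerate}
\item For every cover $(W_\ell)$ of $Q$, some tight stationary procedure meets $Q$ and has profiles $W^\circ_\ell\le W_\ell$ for all $\ell$.
\item Let $u_{\ell,i}\ge0$ be finite. Some procedure meets $Q$ with $\E_iN_\ell\le u_{\ell,i}$ for all $\ell,i$ if and only if $Q$ has a cover with $W_\ell(k)\le\min(u_{\ell,0}k,\,u_{\ell,1})$ for all $\ell,k$.
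\item If \eqref{P} has a finite value, then this value is attained by a tight stationary procedure.
\end{enumerate}
\end{theorem}

\begin{proof}
Concave functions between $0$ and $W_\ell$ are uniformly Lipschitz on each compact subinterval. The inequality \eqref{eq:cover} passes to their limits by dominated convergence. Hence the covers lying below $(W_\ell)$ form a compact set for locally uniform convergence. Choose one, $(W^\circ_\ell)$, that minimizes $\sum_\ell\int_0^\infty W^\circ_\ell(k)e^{-k}dk$. Let
\[
e\triangleq\sum_\ell(W_\ell^\circ-\MA_\ell W^\circ_\ell)-I_Q\ge0
\]
be its slack. Fix $\ell$ and put $\widetilde W=\cav(W^\circ_\ell-e)\in\MW$, so that $0\le W_\ell^\circ-\widetilde W\le e$. Replacing $W_\ell^\circ$ by $\widetilde W$ changes the slack to
\[
e-(W_\ell^\circ-\widetilde W)+\MA_\ell(W_\ell^\circ-\widetilde W)\ge0 .
\]
The new tuple is again a cover, so minimality forces $W_\ell^\circ=\cav(W_\ell^\circ-e)$. Thus $W^\circ_\ell$ is affine on each interval where $e>0$. The cover is tight, and Lemma~\ref{lem:tight} proves part 1.

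Part 2 follows from part 1, Lemma~\ref{lem:balance} and \eqref{eq:ends}.

For part 3, take a minimizing sequence. Since $\pi_0,\pi_1>0$, all its expected usages are bounded, so its profiles lie below a common multiple of $\phi$. Along a subsequence, the usages converge to some $(u_{\ell,i})$ and the profiles converge to a cover as in part 2. Apply part 1 to this cover.
\end{proof}

\subsection{Simultaneous Optimality for One Sensor}

Now let $K=1$ and drop the index $\ell$. A procedure is then a stopping rule. This case includes offline selection with fixed probabilities \cite{SPB09}, since the chosen index and its sample together form one sensor.

\begin{theorem}\label{thm:WW}
Let $Q$ be any target, and define
\begin{equation}\label{eq:iteration}
W^{(0)}=0,\qquad W^{(n+1)}=\cav\big(I_Q+\MA W^{(n)}\big).
\end{equation}
\begin{enumerate}
\item The functions $W^{(n)}$ increase to a limit $W^\star\in\MW$, and $\|W^\star-W^{(n)}\|\le\rho^n/(1-\rho)$. This limit is the only tight cover of $Q$. It lies below every nonnegative concave function $W$ that satisfies $W\ge I_Q+\MA W$.
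\item The stationary rule $\T^\star$ obtained from $W^\star$ by \eqref{eq:rule} meets $Q$. Every stopping rule $\T$ that meets $Q$ satisfies
\begin{equation}\label{eq:WW}
\E_0\T\ge\E_0\T^\star=n_0(W^\star)\qquad\text{and}\qquad\E_1\T\ge\E_1\T^\star=n_1(W^\star).
\end{equation}
More generally, for every concave $c:(0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:running}
\E_0\sum_{0\le t<\T}c(Z_t)\ \ge\ \E_0\sum_{0\le t<\T^\star}c(Z_t).
\end{equation}
\item Every tight rule, stationary or not, has profile $W^\star$ and is optimal in the same sense.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\Gamma W\triangleq\cav(I_Q+\MA W)$ sends $\MW$ into itself and preserves order. If $W\le V+a\sqrt k$ with $a\ge0$, then $\Gamma V+\rho a\sqrt k$ is a concave majorant of $I_Q+\MA W$. Hence $\|\Gamma W-\Gamma V\|\le\rho\|W-V\|$. The set $\MW$ is complete in this norm, and $\|W^{(1)}\|\le\|\phi\|=1$. So $\Gamma$ has a unique fixed point $W^\star$, and the iterates increase to it at the stated rate.

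The fixed point is a tight cover, by the second fact about $\cav$. Conversely, let $W$ be a tight cover. Then $I_Q+\MA W\le\Gamma W\le W$, so $W-\Gamma W$ vanishes wherever \eqref{eq:cover} is an equality. Let $(a,b)$ be a component of the remaining open set. There $W$ is affine, so $W-\Gamma W$ is convex and nonnegative. It tends to zero at $a$, also when $a=0$. If $b<\infty$, it tends to zero at $b$. If $b=\infty$, it is nonincreasing, being convex and $O(\sqrt k)$. In both cases it vanishes on $(a,b)$. Therefore $W=\Gamma W$, and $W=W^\star$.

Next let $W\ge0$ be concave with $W\ge I_Q+\MA W$. If $W\ge W^{(n)}$, then $W$ is a concave majorant of $I_Q+\MA W^{(n)}$, so $W\ge W^{(n+1)}$. By induction $W\ge W^\star$. This proves part 1.

By Lemmas~\ref{lem:realize} and \ref{lem:tight}, $\T^\star$ meets $Q$ and has profile $W^\star$. If $\T$ meets $Q$, its profile $W$ is a cover, so $W\ge W^\star$. Now \eqref{eq:ends} gives \eqref{eq:WW}. A nonnegative concave $c$ can be written as $c(z)=c_0+c_1z+\int\min(k,z)\,\eta(dk)$, with $c_0,c_1\ge0$ and $\eta=-c''\ge0$. The left side of \eqref{eq:running} then equals $c_0n_0(W)+c_1n_1(W)+\int W\,d\eta$, which is nondecreasing in $W$. This proves part 2. Part 3 follows from the uniqueness in part 1.
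\end{proof}

The proof does not use the classical theorem, and it involves no prior or loss. By \eqref{eq:ends}, the numbers $n_i(W^{(n)})$ are lower bounds that increase to the optimal sample sizes.

Inequality \eqref{eq:running} covers every nonnegative concave function $h$ of the posterior, through $c(z)=(\pi_0+\pi_1z)\,h\big(\pi_1z/(\pi_0+\pi_1z)\big)$. For example, $\T^\star$ minimizes the expected posterior entropy accumulated before stopping, for every prior.

\subsection{Finitely Many Error Constraints}

Let $0<a_1\le b_1\le a_2\le\cdots\le a_m\le b_m<\infty$. Call a procedure an \emph{$m$-interval SPRT} if, almost surely, it continues whenever $Z_t\in\bigcup_j(a_j,b_j)$ and stops whenever $Z_t\notin\bigcup_j[a_j,b_j]$. Its behavior at the endpoints is arbitrary. It stops in finite time, since $Z_t\to0$ under $\MH_0$ and $Z_t\to\infty$ under $\MH_1$. Its $j$th test decides $d_j=1$ if $Z_\T>a_j$ and $d_j=0$ if $Z_\T<b_j$. The decision is arbitrary if $Z_\T=a_j=b_j$.

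\begin{theorem}\label{thm:intervals}
\begin{enumerate}
\item Let $K=1$, and let $\T$ be an $m$-interval SPRT whose $j$th test has error probabilities $(\alpha_j,\beta_j)$. Suppose that another stopping rule $\T'$ supports, for each $j$, a test with error probabilities at most $(\alpha_j,\beta_j)$. Then $\E_0\T'\ge\E_0\T$ and $\E_1\T'\ge\E_1\T$.
\item Let $K$ be arbitrary, and let $Q$ be given by \eqref{eq:polygon} with all $\alpha_j,\beta_j>0$. Then every tight procedure is an SPRT with at most $m$ intervals.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, define $Q$ by \eqref{eq:polygon}. Both rules meet $Q$. Let $R_S$ be the risk function of $\T$. For $k\in[a_j,b_j]$, the test $d_j$ is a likelihood ratio test with threshold $k$, so it attains the minimum in \eqref{eq:risk}. Thus
\[
R_S(k)=\alpha_jk+\beta_j\ge R_Q(k)\ge R_S(k).
\]
The rule $\T$ continues only at such values of the likelihood ratio. It is therefore tight, and Theorem~\ref{thm:WW} applies.

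For part 2, assume without loss of generality that the pairs are distinct, and put $J_j=\{k:R_S(k)=\alpha_jk+\beta_j\}$. The concave function $R_S$ lies below this line and below $\phi$. Hence $J_j$ is empty or a compact subinterval of $(0,\infty)$, and no $J_j$ meets the interior of another. By \eqref{eq:balance}, the $\Prob_0$-law of $Z_\T$ on $\{\T<\infty\}$ is $-R_S''$. So the procedure does not stop in the interior of $J_j$.

By tightness, it continues only on $\bigcup_jJ_j\cup\{R_S=\phi\}$. Suppose that $R_S(k)=\phi(k)$. The variable $k/\Lambda_\ell$ is nonconstant and has mean $k$ under $\MH_1$. Jensen's inequality gives $\MA_\ell W_\ell(k)\le W_\ell(k)$, and \eqref{eq:balance} forces equality for every $\ell$. Each $W_\ell$ is then affine near $k$. Hence no $g_\ell$ charges $\{R_S=\phi\}$. These almost sure statements also hold under $\Prob_1$, which is equivalent to $\Prob_0$ on each $\MF_t$.
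\end{proof}

For $m=1$, part 1 is the Wald--Wolfowitz theorem. Part 2 and Theorem~\ref{thm:cover} show that the infinite-horizon problem of \cite{LLWL16}, whenever its value is finite, is solved by an SPRT with stationary randomized selection. In contrast to \cite[Theorem~3]{LLWL16}, the existence of suitable multipliers is not assumed.

\section{Exchange Rates Between Sensors}

For a sensor $P$ and a target $Q$, let $r_i(Q|P)\triangleq\E_i\T^\star$ be the optimal sample size in Theorem~\ref{thm:WW}. One sample of a second sensor $G$ is itself a target. We call $r_0(G|P)$ and $r_1(G|P)$ the \emph{exchange rates} of $G$ in terms of $P$.

\subsection{Exact Substitution and Dominance}

By a decision problem we mean a prior with $\pi_0,\pi_1>0$, a finite set of terminal actions, and a real loss for each action and hypothesis.

\begin{theorem}\label{thm:exchange}
Let $P$ and $G$ be two sensors of a network, and write $r_i=r_i(G|P)$.
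\begin{enumerate}
\item Suppose that $r_0,r_1<\infty$. Every procedure can be replaced by one that meets the same targets, never uses $G$, uses $P$ on average $\E_iN_P+r_i\,\E_iN_G$ times under $\MH_i$, and leaves the other usages unchanged. Neither coefficient $r_i$ can be lowered.
\item Let a sample of $P$ cost $1$ and a sample of $G$ cost $c>0$. Sensor $P$ alone does as well as the two sensors together, in every decision problem and under every bound on the expected cost, if and only if
\begin{equation}\label{eq:price}
c\ge\max(r_0,r_1).
\end{equation}
If \eqref{eq:price} fails, then in some decision problem one sample of $G$ is strictly better than every procedure that uses only $P$ and has $\E\T\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Serve each call to $G$ by a fresh run of $\T^\star$ on $P$, followed by the kernel from Blackwell's theorem. Under $\MH_i$, and given the past, the output has the law of a sample of $G$ and the run has mean length $r_i$. The new data therefore contain an exact copy of the old data, at the stated usages. For the procedure that takes one sample of $G$, Theorem~\ref{thm:WW} shows that no smaller coefficient is possible. This proves part 1 and the sufficiency of \eqref{eq:price}.

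If \eqref{eq:price} fails, choose a prior with $\pi_0r_0+\pi_1r_1>c$. Let $\MA$ be the operator of $P$, and let
\[
\mathcal K=\{W\in\MW:\ \pi_0n_0(W)+\pi_1n_1(W)\le c\}.
\]
This set is convex. It is compact as in the proof of Theorem~\ref{thm:cover}, because $n_0$ and $n_1$ are lower semicontinuous. By Theorem~\ref{thm:WW} it contains no cover of $G$. So for each $W\in\mathcal K$ there is a $k$ with
\[
\psi_k(W)\triangleq I_G(k)-(W-\MA W)(k)>0 .
\]
Each $\psi_k$ is continuous and affine on $\mathcal K$. By compactness, finitely many values $k_1,\ldots,k_m$ suffice. The image of $\mathcal K$ under $(\psi_{k_1},\ldots,\psi_{k_m})$ is a compact convex set disjoint from $(-\infty,0]^m$. Separation gives $w_j\ge0$ and $\varepsilon>0$ with $\sum_jw_j\psi_{k_j}\ge\varepsilon$ on $\mathcal K$. By \eqref{eq:balance}, every procedure $S$ that uses only $P$ and has $\E\T\le c$ satisfies
\[
\sum_jw_jR_S(k_j)\ge\sum_jw_jR_G(k_j)+\varepsilon .
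\]
The two sums are the Bayes risks of $S$ and $G$ in the problem with actions $d\in\{0,1\}^m$, loss $\sum_jw_jk_jd_j/\pi_0$ under $\MH_0$, and loss $\sum_jw_j(1-d_j)/\pi_1$ under $\MH_1$.
\end{proof}

Taking $c=1$, sensor $P$ is at least as valuable as $G$ in every decision problem and at every budget exactly when $r_0,r_1\le1$. For two hypotheses, this is the all-budget counterpart of the large-budget ranking in \cite{LL26}.

\subsection{Relation to the Kullback--Leibler Divergences}

Let $L_Q=\log(q_1/q_0)$. Write $\MD_1(Q)=\int L_Q\,dQ_1$ and $\MD_0(Q)=-\int L_Q\,dQ_0$, and let $\MD_i^\ell$ denote the KLDs of sensor $\ell$. In this subsection we assume that $\E_i(\log\Lambda_\ell)^2<\infty$ for all $i$ and $\ell$. A sensor is \emph{non-arithmetic} if $\log\Lambda$ is not concentrated on $d\mathbb Z$ for any $d>0$.

\begin{theorem}\label{thm:KL}
Let $P$ be a sensor and $i\in\{0,1\}$.
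\begin{enumerate}
\item There is a constant $C$, depending only on $P$, such that for every target $Q$,
\[
\frac{\MD_i(Q)}{\MD_i(P)}\le r_i(Q|P)\le\frac{\MD_i(Q)}{\MD_i(P)}+C .
\]
\item Let $P$ be non-arithmetic. Let $Q^n$ be targets with $\MD_i(Q^n)<\infty$ and $\sup_uQ^n_i(u\le L_{Q^n}\le u+1)\to0$. Then $r_i(Q^n|P)-\MD_i(Q^n)/\MD_i(P)\to0$. In particular, for every sensor $G$,
\begin{equation}\label{eq:lossless}
r_i(G^{\otimes n}|P)=n\,\frac{\MD_i(G)}{\MD_i(P)}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The lower bound in part 1 is Wald's, and the upper bound is in the spirit of Lorden's overshoot inequality \cite{Lorden70}. Part 2 says that the loss due to overshoot disappears when the target's log-likelihood ratio is spread out. By Theorem~\ref{thm:WW}, one rule achieves \eqref{eq:lossless} under both hypotheses.

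Since \eqref{eq:cover} is linear, covers for single sensors can be added. This gives the following bound for networks.

\begin{proposition}\label{prop:region}
Every procedure that meets $Q$ satisfies $\sum_\ell\MD_i^\ell\,\E_iN_\ell\ge\MD_i(Q)$ for $i=0,1$. Conversely, suppose that finite numbers $u_{\ell,i}\ge0$ satisfy $\sum_\ell\MD_i^\ell u_{\ell,i}\ge\MD_i(Q)$ for $i=0,1$. Then some procedure meets $Q$ with $\E_iN_\ell\le u_{\ell,i}+C'$ for all $\ell,i$, where $C'$ depends only on the sensors.
\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Examples}

\subsection{Two Continuation Intervals Can Be Necessary}

Take Sensor 1 of \cite{LLWL16}, which is exponential with rate $1/2$ under $\MH_0$ and rate $1$ under $\MH_1$. Under $\MH_0$, its likelihood ratio is uniform on $(0,2)$. Consider the rule that continues on $B=(0.8,1.1)\cup(1.3,1.6)$.

From any $z\in B$, the next likelihood ratio is uniform on $(0,2z)$, which contains $(0,1.6)$. The expected visits at times $1\le t\le\T$ therefore have a constant density $v$ on $(0,1.6)$ under $\MH_0$. It solves $v=\frac12+v\int_B\frac{dz}{2z}$, so $v=1/(2-\log\frac{22}{13})\approx0.678$. Integration gives
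\begin{align*}
(\alpha_1,\beta_1)&=(1-0.8v,\ 0.32v),&\E_0\T&=1+0.6v\approx1.407,\\
(\alpha_2,\beta_2)&=(1-v,\ 0.56v),&\E_1\T&=1+0.72v\approx1.488.
\end{align*}
By Theorem~\ref{thm:intervals}, both sample sizes are the least possible for these four error probabilities. The KLD lower bounds are only about $0.85$ and $1.23$.

No ordinary SPRT attains these values. Let $W$ be the profile of a feasible rule that is optimal under $\MH_1$, and put $V=W-W^\star\ge0$. On the closure of $B$ we have $W^\star=I_Q+\MA W^\star$, and hence $V\ge\MA V$. Since $W^\star(1.6)=n_1(W^\star)=n_1(W)$, we have $V(1.6)=0$. Then $\MA V(1.6)=0$, so $V=0$ on $[0.8,\infty)$. Repeating this step at $0.8$ gives $V=0$ on $[0.4,\infty)$. Finally, $V$ is concave on $(0,0.8]$, so $V=0$ everywhere. Thus every such rule samples in both intervals of $B$ and never in the gap between them.

\subsection{Divergences Do Not Decide Dominance}

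Let $0<d'<d$. Let $G$ be the symmetric binary sensor with log-likelihood ratio $\pm d'$. Let $P$ report, with probability $\varepsilon$, a symmetric binary sample with log-likelihood ratio $\pm d$, and otherwise a blank. Put $\tau=\tanh(d'/2)/\tanh(d/2)$.

With probability $\tau$, sample $P$ until the first nonblank report and follow that report. Otherwise stop at once and toss a fair coin. Both error probabilities equal $1/(1+e^{d'})$, as for one sample of $G$. This rule is a one-interval SPRT with $a_1=b_1=1$, so Theorem~\ref{thm:intervals} gives
\[
r_0(G|P)=r_1(G|P)=\frac{\tau}{\varepsilon},\qquad\text{whereas}\qquad\frac{\MD_i(P)}{\MD_i(G)}=\frac{\varepsilon d}{\tau d'} .
\]
For any $A>1$, choose $d=A^2d'$ and $\varepsilon=\tau/A$. Then both KLDs of $P$ are $A$ times those of $G$. Nevertheless, it takes $A$ samples of $P$ on average to match one sample of $G$, even in an ordinary test.

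\subsection{With Two Sensors the Prior Matters}

Theorem~\ref{thm:WW} does not extend to the total sample size under online selection. Take Sensor 1 as above, and let Sensor 2 have the two rates interchanged. Then $\MD_0^1=\MD_1^2=1-\log2$, which exceeds $\MD_1^1=\MD_0^2=\log2-\frac12$. Let the target be $n$ samples of Sensor 2.

By Proposition~\ref{prop:region}, the least value of $\E_1\T$ is $n$, and it is attained only if Sensor 1 is never used. Any such procedure has $\E_0\T\ge n$. By \eqref{eq:lossless}, Sensor 1 alone achieves $\E_0\T=n\MD_0^2/\MD_0^1+o(1)$, which is smaller for large $n$. So for large $n$ no procedure is optimal under both hypotheses, and Theorem~\ref{thm:cover} describes the tradeoff.

\section{Conclusions}

For i.i.d.\ samples and two hypotheses, every target experiment has a stopping rule that is exactly optimal under both hypotheses. The SPRT is the case of a target with two outcomes. The general rule is computed by the recursion \eqref{eq:iteration}, and its two sample sizes determine when one sensor makes another dispensable. With several sensors, the usage-constrained problem is equivalent to the covering inequality \eqref{eq:cover}. We have treated the infinite horizon and constraints on expected usage. Deadlines and almost sure usage limits are not covered by these results.

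\section*{Appendix}

Interchanging the hypotheses replaces a risk function $R(k)$ by $kR(1/k)$, so it does not change which procedures meet a target. By Theorem~\ref{thm:WW}, $r_i(Q|P)$ is the minimum of $\E_i\T$ over those procedures. It therefore suffices to prove Theorem~\ref{thm:KL} for $i=1$.

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
\emph{Step 1: logarithmic coordinates.} Put $\theta(u)=(1-e^u)^+$, so that $\phi(e^u)=1-\theta(u)$. Let $\nu$ be the law of $L_Q$ under $Q_1$, and let $\mu$ be the law of $\log\Lambda$ under $\MH_1$. A change of measure gives
\begin{equation}\label{eq:tail}
\nu((-\infty,u])\le e^u .
\end{equation}
By \eqref{eq:risk},
\[
F(u)\triangleq I_Q(e^u)=(\nu*\theta-\theta)(u),\qquad H(u)\triangleq I_P(e^u)=(\mu*\theta-\theta)(u),
\]
where $\theta(-\infty)=1$ if $\nu$ charges $+\infty$. Both functions are nonnegative. Since $\int[\theta(u-y)-\theta(u)]\,du=y$, and the negative part of $L_Q$ is integrable by \eqref{eq:tail}, we have $\int F=\MD_1(Q)$. Likewise $\int H=D\triangleq\MD_1(P)$.

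For a finite positive measure $\gamma$ on $\R$, put $W_\gamma(k)=\int\min(ke^{-y},1)\,\gamma(dy)$. This function is nonnegative and concave, its supremum is $\gamma(\R)$, and $(W_\gamma-\MA W_\gamma)(e^u)=(H*\gamma)(u)$.

Every profile with $n_1(W)<\infty$ has this form, with $\gamma$ the image of $z\,g(dz)$ under the logarithm. Integrating \eqref{eq:cover} in $u=\log k$ therefore gives, for any number of sensors and any procedure that meets $Q$,
\begin{equation}\label{eq:wald}
\sum_\ell\MD_1^\ell\,\E_1N_\ell\ge\MD_1(Q).
\end{equation}
This proves the lower bound. From now on let $\MD_1(Q)<\infty$. By the last assertion in part 1 of Theorem~\ref{thm:WW},
\begin{equation}\label{eq:suff}
H*\gamma\ge F\quad\Longrightarrow\quad r_1(Q|P)\le\gamma(\R).
\end{equation}

\emph{Step 2: an approximate solution suffices.} For a function $e$ on $\R$, put $|e|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|e|$. Translation increases this norm by a factor of at most $2$, and so does convolution with a probability measure. Since $|\theta'|_*\le2$,
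\begin{equation}\label{eq:shift}
|\theta(\cdot-y)-\theta|_*\le4|y| .
\end{equation}
Let $s$ be a probability density and put $m(s)=\int|y|s(y)\,dy$. Then $e_s\triangleq s*\theta-\theta$ has norm at most $4m(s)$. As $s*F-F=\nu*e_s-e_s$, we obtain $|s*F-F|_*\le12m(s)$.

The function $H$ is continuous and $H(0)>0$. So there is a finite positive measure $\gamma_0$ with $H*\gamma_0\ge\one_{[0,1]}$; let $C_0$ be its mass. Adding multiples of its integer translates, we find for every $e$ a measure $\gamma_e$ of mass at most $C_0|e|_*$ with $H*\gamma_e\ge|e|$.

Suppose now that $f\in L^1(\R)$ is real and $H*f=s*F$. Integration gives $\int f=\MD_1(Q)/D$. The measure $\gamma=f^+(u)\,du+\gamma_{s*F-F}$ satisfies $H*\gamma\ge F$. Hence \eqref{eq:suff} yields
\begin{equation}\label{eq:master}
r_1(Q|P)\le\frac{\MD_1(Q)}{D}+\int f^-+12C_0\,m(s).
\end{equation}
Take $s=H/D$ and $f=F/D\ge0$. We have $H(u)\le e^u$ for $u<0$ and $H(u)\le\mu((u,\infty))$ for $u\ge0$. So $m(s)<\infty$ by the second moment assumption. This proves part 1.

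\emph{Step 3: deconvolution.} Let $P$ be non-arithmetic. We smooth with a band-limited density, as is customary in renewal theory \cite{Stone65}. Fix a Schwartz probability density $s$ whose Fourier transform has compact support. By rescaling, $m(s)$ can be made arbitrarily small.

With $\widehat H(\xi)=\int e^{\mathrm i\xi u}H(u)\,du$, we have $\widehat H(0)=D$ and
\[
\widehat H(\xi)=\frac{\widehat\mu(\xi)-1}{\mathrm i\xi(1+\mathrm i\xi)}\ne0\qquad(\xi\ne0).
\]
Wiener's division lemma \cite[Ch.~VIII]{Katznelson04} states that if $h_1,h_2\in L^1(\R)$, $\widehat h_1$ has compact support, and $\widehat h_2$ has no zeros, then $\widehat h_1/\widehat h_2$ is the transform of an integrable function. Thus $H*a=s$ for some real $a\in L^1(\R)$, and $\int a=1/D$. Since $uH(u)$ is integrable, the lemma also applies to
\[
\widehat a\,'=\big(\widehat s\,'\widehat H-\widehat s\,\widehat H'\big)\big/\widehat H^2 .
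\]
It follows that $ua(u)$ is integrable.

Put $V=a*(1-\theta)$. This function is bounded and continuous, tends to zero at $-\infty$, and satisfies $V-\mu*V=a*H=s\ge0$. Hence $V\ge\mu^{*n}*V$ for every $n$. The right side tends to zero pointwise because $\mu$ has positive mean. So $V\ge0$. Write $V=D^{-1}\one_{[0,\infty)}+b$. Then
\[
b(u)=-\int a(y)\big[\theta(u-y)-\theta(u)\big]dy+D^{-1}e^u\one_{\{u<0\}},
\]
and $|b|_*<\infty$ by \eqref{eq:shift}. In particular $b$ is integrable. The functions $a$, $V$ and $b$ do not depend on $Q$. We shall use \eqref{eq:master} with
\[
f=a*F=V-\nu*V .
\]

\emph{Step 4: the negative part vanishes.} Let $\nu_n$ and $f_n$ correspond to $Q^n$, and put $\kappa_n=\sup_u\nu_n([u,u+1])$, which tends to zero. Let $Y_n$ have law $\nu_n$. By \eqref{eq:tail} and $\kappa_n\to0$, we have $Y_n\to+\infty$ in probability. Fix an integer $A\ge1$.

Put $\Phi(x)=\int_{-\infty}^xV$. Since $V\ge0$,
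\[
\int_{-\infty}^Af_n^-\le\int_{-\infty}^A\nu_n*V=\E\,\Phi(A-Y_n).
\]
Here $\Phi(-\infty)=0$ and $\Phi(x)\le\|b\|_1+x^+/D$. The variables $\Phi(A-Y_n)$ are uniformly integrable by \eqref{eq:tail}, so the right side tends to zero.

For $u>A$,
\[
f_n(u)=D^{-1}\nu_n((u,\infty))+b(u)-(\nu_n*b)(u),\qquad (\nu_n*|b|)(u)\le\kappa_n|b|_* .
\]
Put $\eta_n=D\kappa_n|b|_*$, which lies in $(0,1)$ for large $n$, and let $u_n=\inf\{u:\nu_n((u,\infty))<\eta_n\}$. For $u<u_n$, the first term of $f_n(u)$ is at least $(\nu_n*|b|)(u)$. Consequently
\[
\int_A^\infty f_n^-\le\int_A^\infty|b|+\int_{u_n}^\infty\nu_n*|b| .
\]
Split the last integral according to whether $Y_n\le u_n-A$. Since $\nu_n((u_n-A,\infty))\le\eta_n+A\kappa_n$,
\[
\int_{u_n}^\infty\nu_n*|b|\le\int_A^\infty|b|+\|b\|_1(\eta_n+A\kappa_n).
\]
Therefore $\limsup_n\int f_n^-\le2\int_A^\infty|b|$. As $A$ is arbitrary, $\int f_n^-\to0$. By \eqref{eq:master},
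\[
\limsup_n\Big[r_1(Q^n|P)-\frac{\MD_1(Q^n)}{D}\Big]\le12C_0\,m(s).
\]
Letting $m(s)\to0$ proves the first claim of part 2.

For $Q^n=G^{\otimes n}$, the log-likelihood ratio is a sum of $n$ nonconstant i.i.d.\ variables. The Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov75} then gives $\kappa_n=O(n^{-1/2})$, and \eqref{eq:lossless} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
The first claim is \eqref{eq:wald} and its counterpart under $\MH_0$. For the converse we split $Q$ into two targets, each of which is cheap under one hypothesis.

Let $Q^+$ report an outcome of $Q$ with probability $1/2$ when $q_1>q_0$, and report a blank in all other cases. The blank has likelihood ratio in $[1/2,1]$. For $k\ge1$ we have $I_Q(k)=\int(q_1-kq_0)^+$, and so $I_{Q^+}(k)=I_Q(k)/2$. Moreover, by \eqref{eq:tail},
\[
\MD_0(Q^+)\le\log2,\qquad 2\MD_1(Q^+)\le\int L_Q^+\,dQ_1\le\MD_1(Q)+1 .
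\]
Define $Q^-$ in the same way with the hypotheses interchanged. Then $I_{Q^-}=I_Q/2$ on $(0,1]$, so $I_Q\le2I_{Q^+}+2I_{Q^-}$.

Choose $w_{\ell,i}\ge0$ with $\sum_\ell w_{\ell,i}=1$ and $w_{\ell,i}\MD_i(Q)\le\MD_i^\ell u_{\ell,i}$. Let $W_\ell^\pm$ be the optimal profile for the target $Q^\pm$ when only sensor $\ell$ is available. Then the functions
\[
W_\ell=2w_{\ell,1}W_\ell^++2w_{\ell,0}W_\ell^-
\]
form a cover of $Q$. Let $C$ be the largest of the constants that Theorem~\ref{thm:KL} gives for the $K$ sensors. Then
\[
n_i(W_\ell)\le u_{\ell,i}+\frac{1+2\log2}{\MD_i^\ell}+4C ,
\]
and Theorem~\ref{thm:cover} completes the proof.
\end{proof}

\end{document}
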